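# Tight Conditional Bounds for Approximating Temporal EF1 for Chores

Claude

*Autonomous unpublished manuscript*

## Abstract

A known list of $m$ indivisible chores must be assigned, in order, to $n$ agents with additive costs. The temporal EF1 factor measures how far the worst prefix of an allocation is from envy-freeness up to one chore. Teh (2026) gave an FPTAS for the optimal factor when $n$ is fixed, with an exponent of about $n^2$, and asked whether this dependence on $n$ can be improved. We show that improving the leading term is equivalent to a general speedup for satisfiability.

Let $\sigma\in[0,1]$ be the optimal exponent of CNF satisfiability parameterized by pathwidth; the primal pathwidth SETH asserts that $\sigma=1$. We prove that the best exponent of $1/\varepsilon$ in an FPTAS lies between $\sigma(n^2-13n)$ and $\sigma n^2$. Coarse approximation has the same leading term. Apart from a fixed polynomial in the input length, approximation within $2^{\mathrm{poly}(m)}$ requires time $m^{\sigma n^2-O(n)}$, even when an exactly fair allocation exists, whereas time $m^{(\sigma+\delta)n^2}$ suffices for ratio $m^2$, for every $\delta>0$. Unless FPT $=$ W[1], no such approximation is fixed-parameter tractable in $n$.

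We also prove that $n+s$ chores always admit a temporal EF1 allocation when $s!\le n$. Thus the additive term in Teh's counterexamples with $n+O(\log n)$ chores is optimal up to a factor $O(\log\log n)$.

## 1 Introduction

When a group shares duties over a long period, its members care about their burden at each point along the way. *Temporal envy-freeness up to one chore* (TEF1) expresses this concern (He et al., 2019; Elkind et al., 2025). After each assignment, every agent must be able to drop one of her chores so that the rest costs her no more than any other bundle. If we allow it to cost $\alpha$ times as much, we obtain $\alpha$-TEF1.

Teh (2026) showed that the smallest attainable factor $\alpha^*$ can be arbitrarily large with three agents, even when all chores are known beforehand. He also gave a fully polynomial time approximation scheme (FPTAS) for $\alpha^*$ for every fixed number of agents. The scheme records one rounded number for each ordered pair of agents, so its number of states grows like $(1/\varepsilon)^{n^2}$. His paper ends by asking about a better dependence on $n$, and about approximation when $n$ is not fixed.

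One might expect a smaller exponent. Dynamic programs for scheduling need only one number per machine. Moreover, whether an agent can accept the next chore depends only on her own bundle and on the other bundle that she finds cheapest.

An example shows why the remaining comparisons still matter. Suppose an agent owns one enormous chore, which is always the one she drops, and she evaluates three other bundles at $3$, $50$ and $7000$. Her further chores may then cost at most $3$ in total. If a chore that costs her $10^5$ joins the first bundle, her limit becomes $50$. If another joins the second, it becomes $7000$. Later arrivals can therefore inspect her comparisons one at a time. We show that almost all $n^2$ comparisons can serve in this way as independent, rewritable memory cells.

### 1.1 Our Results

We state our time bounds in terms of the constant $\sigma$, defined in Section 2. They hold whatever its value is, and the lower bounds are quadratic in $n$ provided that $\sigma>0$. Throughout, $L$ is the input length.

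**The exponent of an approximation scheme.** Section 3 shows that an instance with $n$ agents can simulate $(n-6)(n-7)$ counters. Section 4 deduces that the best exponent of $1/\varepsilon$ is between $\sigma(n^2-13n)$ and $\sigma n^2$. Hence the leading term $n^2$ can be reduced by a constant factor if and only if $\sigma<1$.

**Coarse approximation has the same leading term.** Section 5 shows that the exponent moves from $1/\varepsilon$ to $m$ when we settle for a huge approximation ratio. It also shows that such approximation is W[1]-hard in $n$, and NP-hard when $n$ is part of the input. These two statements do not depend on $\sigma$.

**The known counterexamples are almost as short as possible.** Section 6 proves, unconditionally, that an instance without a TEF1 allocation has $n+\Omega(\log n/\log\log n)$ chores.

| Quantity | Teh (2026) | This paper | Ref. |
|---|---|---|---|
| Exponent of $1/\varepsilon$ in an FPTAS | $\le n^2+O(1)$ | in $[\sigma(n^2-13n),\ \sigma n^2]$ | Thm. 4.1 |
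| Exponent of $m$, for ratios from $m^2$ to $2^{\mathrm{poly}(m)}$ | no lower bound | in $[\sigma n^2-O(n),\ (\sigma+\delta)n^2]$ | Thm. 5.1 |
| Ratio $2^{\mathrm{poly}(m)}$ in time $f(n)L^{O(1)}$ | open | implies FPT $=$ W[1] | Cor. 5.2 |
| Least $m-n$ with no TEF1 allocation | $O(\log n)$ | $\Omega(\log n/\log\log n)$ | Thm. 6.1 |

The main text describes the constructions, and the appendices verify them.

### 1.2 Related Work

**Temporal fair division.** TEF1 allocations exist for two agents (He et al., 2019; Elkind et al., 2025). For chores and at least three agents, Teh (2026) and Chen (2026) both showed that no finite factor can be guaranteed. Teh also proved NP-completeness of exact existence for each fixed $n\ge3$, by a reduction from Partition. That reduction does not limit the exponent of an FPTAS. Choi, Li and Teh (2026) gave an exact pseudo-polynomial algorithm that also tracks all pairs of agents. For goods, Chen obtains factor $n-1$ in polynomial time, in contrast with Section 5.

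Our instances begin with an adaptation of Teh's nine-chore example and of his method for singling out three agents. The simulation that follows this opening is our contribution.

**Lower bounds on exponents.** Static envy-freeness is W[1]-hard in the number of agents (Bliem et al., 2016). Tight conditional exponents are known for bin packing and scheduling (Bringmann et al., 2026), where they are linear in the number of machines, and for integer programs of small pathwidth (Fomin et al., 2018). The latter work also packs blocks of Boolean variables into integers. Our use of a conserved total to detect losses in counters follows an idea from lossy counter machines (Schnoebelen, 2010).

**Complexity assumptions.** Such bounds have usually assumed the exponential time hypothesis or its strong form (SETH). A refutation of both, through faster algorithms for clauses of fixed width, has been announced (OpenAI, 2026). We use neither. Instead, we give reductions to and from satisfiability parameterized by pathwidth, in the spirit of Iwata and Yoshida (2015) and Lampis (2025).

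## 2 Model and Preliminaries

There are agents $[n]=\{1,\dots,n\}$ and chores $c_1,\dots,c_m$, with $c_t$ arriving in round $t$. Agent $i$ has an additive cost function $d_i$ with nonnegative integer values, written in binary. An allocation $\pi$ assigns each chore to an agent, and $A_i^t$ is agent $i$'s bundle after round $t$. Her *residual* $R_i^t$ is the cost of this bundle after one of its costliest chores is removed, or zero if the bundle is empty.

For $\alpha\ge1$, the allocation is *$\alpha$-TEF1* if
$$R_i^t\le\alpha\, d_i(A_j^t)\qquad\text{for all }t\text{ and all }i\ne j.$$
TEF1 means $1$-TEF1. Let $\alpha(\pi)$ be the least such $\alpha$, and let $\alpha^*=\min_\pi\alpha(\pi)$. This minimum is finite (Teh, 2026, Lemma 2.3), so it is at most $2^L$. A *$\rho$-approximation* returns $\pi$ with $\alpha(\pi)\le\rho\alpha^*$.

When agent $i$ receives $c$, her residual grows by $\min\{M_i,d_i(c)\}$, where $M_i$ is her largest own cost so far (initially zero). No other agent's inequalities can become violated in that round.

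**Definition 2.1.** A *program* has $S$ Boolean registers, initially zero, and a list of $T$ instructions. A *guess* overwrites a specified register with an arbitrary bit. A *check* specifies a clause, of any width, over the registers. The program is *satisfiable* if the guesses can be made so that every clause is true when it is checked. Let $\sigma$ be the infimum of all $s\ge0$ for which satisfiability can be decided deterministically in time $2^{sS}(S+T)^{O(1)}$.

Listing the reachable register contents gives $\sigma\le1$. If each guess is viewed as a new variable, a program is a CNF formula together with a path decomposition whose bags have size at most $S$. Thus $\sigma=1$ is the *primal pathwidth SETH* of Lampis (2025). If $\sigma<1$, then $N$-variable CNF formulas with unrestricted clause width can be decided in time $2^{(1-\delta)N}$ times a polynomial in their length, for some $\delta>0$. We know of no such algorithm.

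Our upper bounds use the following standard fact (cf. Iwata and Yoshida, 2015).

**Lemma 2.2.** *Fix a nondeterministic Turing machine. Suppose that, on a read-only input of length $\ell$, it uses at most $T$ steps, $S$ cells of a binary main tape, and $O(\log\ell)$ scratch cells. In time polynomial in $\ell,S,T$, one can construct a program with $S+O(\log(\ell+S))$ registers whose successful executions encode the accepting computations.*

*Proof.* Keep the work tapes, the state and the binary head positions in registers. A Boolean gate is evaluated by one guess and a constant number of checks. To simulate a step, go through all tape positions and compare each with the head position, once to read and once to write. This takes polynomially many gates and $O(\log(\ell+S))$ spare registers. ∎

A decision algorithm also finds a successful execution, since we can fix the guesses one at a time by unit clauses.

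## 3 Storing Numbers in Pairwise Comparisons

All our reductions pass through a simple counter model. A *ledger of order $\nu$* has a *cell* $(i,j)$ for all distinct $i,j\in[\nu]$. The cells with second coordinate $j$ form *column $j$*. Each cell has a *balance*, initially zero. The ledger lists operations of two kinds.

- A *choice* has two options. Each option specifies a nonnegative integer *deposit* for every cell.
- An *audit* names some cells of one column and lists some *bills*. Each bill quotes a positive integer *price* for one or more of the named cells.

A *run* performs the operations in order. At a choice, it selects an option and adds its deposits to the balances. At an audit, it charges each bill to one cell for which the bill quotes a price. The *charge* of a cell is the sum of the prices charged to it in this audit. Afterwards, the named cells are reset to zero.

The run is *solvent* if charge $\le$ balance for every named cell of every audit. It is *$\beta$-solvent* if charge $\le\beta\cdot\text{balance}+\frac12$ for all these cells.

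**Theorem 3.1.** *Given a ledger $\Lambda$ of order $\nu\ge2$ and an integer $\alpha\ge1$ in binary, one can construct in polynomial time an instance with $n=\nu+6$ agents and positive integer costs such that:*

*(a) if $\Lambda$ has a solvent run, then a TEF1 allocation exists;*

*(b) if a $\beta$-TEF1 allocation exists for some $\beta\in[1,\alpha]$, then $\Lambda$ has a $\beta$-solvent run.*

*Let $|\Lambda|$ count the operations and bills, and let $Z$ be one plus the sum of all deposits and prices. The number $m$ of chores does not depend on $\alpha$, and satisfies $m=\Omega(n^3+|\Lambda|)$ and $m=O(n^3+n|\Lambda|)$. Each cost has $O(m(n^3\log(\alpha m)+\log Z))$ bits.*

The instance first forces every agent to take a chore that is enormous for her alone. Her one removal is then used up. We can now keep any later chore away from her by making it much costlier than some other bundle.

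The balance of cell $(i,j)$ is stored in agent $i$'s cost for $j$'s bundle. The key is the unit in which it is stored: each deposit is scaled according to the round in which the cell will *next be audited*. Cells that are needed later then look so large that they impose no constraint now. Just before an audit of column $j$, we enlarge all bundles except $j$'s. Agent $i$ can then accept chores representing bills up to the balance of $(i,j)$.

A choice must update all columns consistently, although a chore enters only one bundle. Six additional agents enforce this. Appendix A gives the construction.

## 4 The Exponent of an Approximation Scheme

Let $e(n)$ be the infimum of all $e\ge0$ for which $n$-agent instances have a $(1+\varepsilon)$-approximation, for $0<\varepsilon\le1$, running in time $(1/\varepsilon)^eL^{O(1)}$. The degree of the polynomial in $L$ may depend arbitrarily on $n$ and $e$.

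**Theorem 4.1.** *For every $n\ge2$,*
$$\sigma(n^2-13n)\le e(n)\le\sigma n^2.$$

For the lower bound, we split the $S$ registers of a program into $K=n^2-O(n)$ blocks and store each block as one balance. Accuracy $\varepsilon\approx2^{-S/K}$ suffices to read these balances.

One difficulty remains. A larger comparison bundle never hurts an agent, so an audit can only certify that the number read is *at most* the number stored. Storing every complement as well would halve the exponent. Instead, we maintain one running total for all blocks and check at the end that nothing was lost.

For the upper bound, a nondeterministic machine guesses the allocation and keeps rounded versions of Teh's $n^2$ coordinates. Lemma 2.2 turns it into a program. Appendix B proves both bounds.

Teh's scheme has an additional guarantee on social cost. Our lower bound applies to schemes with that guarantee as well, while our upper bound concerns fairness only.

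## 5 Coarse Approximation

Theorem 4.1 leaves room for a fast algorithm with a poor ratio. The next result shows that such an algorithm faces the same exponent.

**Theorem 5.1.**

*(a) For every integer $\kappa\ge1$, there is a constant $c$ such that the following holds for every fixed $n$ and $g\ge0$. If $n$-agent instances have a $2^{m^\kappa}$-approximation running in time $O(m^gL^\kappa)$, then*
$$g\ge\sigma(n^2-15n)-c.$$
*This remains true if the ratio is required only on instances with positive costs that admit a TEF1 allocation.*

*(b) For every $\delta>0$, there is a constant $\kappa$ such that, for every fixed $n$, an $m^2$-approximation can be computed in time $O(m^{(\sigma+\delta)n^2}L^\kappa)$.*

For part (a), we store a number $v$ as a balance of roughly $G^{2v}$, for a large base $G$. A multiplicative error cannot change $v$, but writing $v$ now takes about $2^{S/K}$ chores. For part (b), it suffices to remember which chore each agent finds costliest in each bundle.

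The same reduction gives hardness under standard assumptions.

**Corollary 5.2.** *Fix an integer $\kappa\ge1$. Unless FPT $=$ W[1], no $2^{m^\kappa}$-approximation runs in time $f(n)L^{O(1)}$ for a computable function $f$. Unless P $=$ NP, none runs in polynomial time when $n$ is part of the input.*

Both results are proved in Appendix B.

## 6 The Size of Counterexamples

For every $n\ge3$, Teh (2026, Theorem 3.1) constructed instances with $n+O(\log n)$ chores and no TEF1 allocation. The additive term cannot be made constant.

**Theorem 6.1.** *If $s\ge1$ and $s!\le n$, then every instance with $n$ agents and at most $n+s$ chores admits a TEF1 allocation.*

We form the bundles before choosing their owners. If many agents agree on which bundle is cheapest, we extend that bundle and keep these agents as candidate owners. If they name many different bundles, those bundles can absorb all remaining chores. Appendix C gives the details.

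## 7 Conclusion

The $n^2$ coordinates in the known approximation scheme reflect the problem itself: an instance can use almost all of them as memory. Under the primal pathwidth SETH, the exponent is optimal up to $O(n)$. If that hypothesis fails, the exponent can be improved in the same proportion as for satisfiability.

Our lower bounds say nothing about small $n$, and it would be interesting to determine $e(3)$. We also leave a factor $\log\log n$ between Theorem 6.1 and the known counterexamples. Finally, is there an analogue of Theorem 4.1 for goods?

## A Proof of Theorem 3.1

### A.1 An Opening That Leaves Every Agent Envious

We first work with *ranks*, which will later become exponents of costs. Let $\mathrm{top}_i(A)$ be the largest rank that agent $i$ gives to a chore in $A$, with $\mathrm{top}_i(\varnothing)=-\infty$. Given current bundles $A_1,\dots,A_n$, assigning $c$ to $i$ is *admissible* if $A_i$ is empty or
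$$\min\{\mathrm{top}_i(A_i),\mathrm{rank}_i(c)\}\le\mathrm{top}_i(A_j)\quad\text{for all }j\ne i.\tag{1}$$
It is *strict* if $A_i$ is empty or all these inequalities are strict. An allocation is admissible, or strict, if each of its assignments is.

The following rows and the enumeration in the next proof are due to Teh (2026).

| | $c_1$ | $c_2$ | $c_3$ | $c_4$ | $c_5$ | $c_6$ | $c_7$ |
|---|---|---|---|---|---|---|---|
| row 1 | 2 | 0 | 1 | 3 | 5 | 6 | 4 |
| row 2 | 1 | 2 | 0 | 3 | 4 | 6 | 5 |
| row 3 | 3 | 1 | 0 | 2 | 5 | 4 | 6 |

**Lemma A.1.** *Let agents $1,2,3$ have these rows, and append chores $c_8,c_9$.*

*(a) If all ranks of $c_8,c_9$ are at least $7$, no allocation is admissible.*

*(b) If their ranks are $(7,7,7)$ and $(4.5,7,7)$, the only admissible recipient string is $213132111$, and it is strict.*

*Proof.* The first three recipients must be distinct. Applying (1) gives all longer admissible strings:

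| Length | Strings |
|---|---|
| 4 | 1233, 1322, 2131, 2133, 3121, 3122 |
| 5 | 13223, 21313, 21331, 21332, 31212, 31221 |
| 6 | 132231, 213132, 213312, 213313, 213321 |
| 7 | 1322312, 2131321, 2133123, 2133132, 2133213 |
| 8 | 21313211, 21331323, 21332132 |

In each string of length eight, consider the two agents who did not receive $c_8$. Each has top rank at least $5$ in her own bundle and sees top rank $4$ in the other's. Neither can accept a chore of rank above $4$. The recipient of $c_8$ sees top ranks $5$ and $6$ in the other bundles. She can accept rank $4.5$, but not rank $7$ or more. This proves (a) and the uniqueness in (b).

For $c_4,\dots,c_9$ in (b), the left side of (1) is $0,0,1,3,4,4.5$, and the smallest right side is $1,2,3,5,5,5$. ∎

The next lemma adapts Teh's block construction.

**Lemma A.2.** *For $n\ge3$, one can construct in polynomial time $\Theta(n^3)$ chores with half-integer ranks in $[0,9\binom n3]$, together with thresholds $\theta_i$ and agents $r(i)\ne i$, such that a strict allocation exists and every admissible allocation ends with*
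$$\mathrm{top}_i(A_{r(i)})<\theta_i\le\mathrm{top}_i(A_i)\qquad\text{for all }i.$$

*Proof.* Let $U=\{1,2,3\}$. Begin with $n-3$ *parking chores* of rank $9\binom n3$ for everyone.

Next comes a ten-chore block for each triple $X\ne U$. For its first seven chores, give every agent one of the three rows, so that $X$ gets rows $1,2,3$ and $U$ gets rows $1,1,2$. This is possible by giving row 3 to a member of $X\setminus U$. Let $i,i'\in U$ have row 1, and let $j\in U$ have row 2. The *intended recipients* of the block are
$$j,\ i,\ i',\ i,\ i',\ j,\ i,\ i,\ i',\ j.$$
Each of the last three chores has rank $7$ for its intended recipient and rank $8$ for everyone else.

The final block consists of the nine chores of Lemma A.1(b), where agents outside $U$ copy the ranks of agent 2. Number the blocks from $0$, and add $9a$ to all ranks in block $a$. Below, ranks within a block are stated without this offset.

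*Admissible allocations.* The parking chores have distinct recipients. Let $X$ be the three remaining agents. In a ten-chore block, for every agent and chore, at most two earlier block chores have equal or higher rank. Some member of $X$ therefore owns no chore of equal or higher rank. By (1), no agent outside $X$ can accept the chore.

Ranks in earlier blocks are lower than all ranks in the current block. Hence the allocation of each ten-chore block is admissible among $X$ on its own. If $X\ne U$, its block contradicts Lemma A.1(a). Thus $X=U$.

The same counting argument applies to agent 2's ranks in the final block, so this block also goes to $U$. It is allocated as in Lemma A.1(b). For agents $1,2,3$, take thresholds $7,6,5$ in the final block and $r(1)=r(2)=3$, $r(3)=2$. For every other agent, take the parking rank and $r(i)=3$.

*A strict allocation.* Give the parking chores to the agents outside $U$. Use the intended recipients, and then the string of Lemma A.1(b). Comparisons with parked agents are strict.

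After a ten-chore block, each member of $U$ has top rank $7$ in her bundle and sees rank $8$ in the other two. So the first three assignments of every block are strict. For chores $4,\dots,10$ of a ten-chore block, the left side of (1) is $0,1,1,3,4,5,6$, and the smallest right side is $1,2,3,5,5,6,8$. Lemma A.1(b) covers the rest of the final block. ∎

### A.2 The Construction

The agents are the *clerks* $1,\dots,\nu$, three *targets* $z,v_0,v_1$, and three *watchers* $u,u_0,u_1$. The target of $u$ is $z$, and the target of $u_b$ is $v_b$.

The list below determines $m$ before any costs are chosen. Put
$$h=2\alpha m,\qquad P=h^{18\binom n3+1},\qquad\Gamma=hPZ,$$
$$\mu_t=\Gamma^{2t-1},\qquad\lambda_t=\Gamma^{2t},\qquad H=\lambda_{m+1}.$$
Consecutive terms of $\lambda_{t-1},\mu_t,\lambda_t$ differ by the factor $\Gamma$. In particular,
$$\alpha m\lambda_{t-1}\le\mu_t/2\qquad\text{and}\qquad mPZ\mu_t\le\lambda_t/2.\tag{2}$$

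Each chore after the opening is *offered* to certain agents. Unless stated otherwise, the chore of round $t$ costs $\lambda_t$ to every agent to whom it is not offered. A *filler for $j$* is offered only to $j$, at cost $1$.

**Opening.** Start with the chores of Lemma A.2. A chore of rank $\rho$ for agent $i$ costs her $h^{2\rho+1}$ if $\rho<\theta_i$, and $h^{2\rho+1}\mu_{\tau_i}$ otherwise. The round $\tau_i$ is defined next.

**Anchors.** Each agent $i$ has a turn, starting in round $\tau_i$. It contains a filler for every other agent, with the filler for $r(i)$ last. It ends with $i$'s *anchor*, which is offered only to $i$, at cost $H$.

**Shields.** After all turns, add a filler for each agent $j$, called a *shield*. It costs $H$ to every watcher other than $j$ whose target is not $j$.

We then translate the ledger's operations in order.

**An audit of column $j$.** Add a filler for every agent, beginning with $j$. The round $\tau$ of the second filler is the audit's *pivot*. Then add one chore per bill. If the bill quotes price $y$ for $(i,j)$, its chore is offered to clerk $i$ at cost $y\mu_\tau$.

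**A choice.** Add a *switch*, offered to $v_0$ and $v_1$ at cost $1$. Let $s$ be its round. For each option $b\in\{0,1\}$ and each column $j$, add the following two chores, in rounds $t$ and $t+1$, say.

1. A *deposit chore* is offered to $j$ and $z$ at cost $1$. If option $b$ deposits $y>0$ in cell $(i,j)$, and the next audit naming this cell exists and has pivot $\tau$, the chore costs $y\mu_\tau$ to clerk $i$.
2. A *guard* is offered to $u$ at cost $\mu_t$ and to $u_b$ at cost $\mu_s$.

No cost exceeds $H$, which gives the stated size bounds. A chore in round $t$ after the opening costs at least $\lambda_t$ to every agent to whom it is not offered. The definitions and (2) also give the following bound.

**Observation A.3.** *Suppose round $t$ comes after agent $i$'s anchor. Every earlier chore costs her at most $\lambda_{t-1}$, except for:*

- *her anchor;*
- *shields that cost her $H$, if she is a watcher;*
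- *deposit chores that cost her $y\mu_\tau$ with pivot $\tau\ge t$, if she is a clerk.*

### A.3 A Fair Allocation Yields a Run

Fix a $\beta$-TEF1 allocation with $\beta\le\alpha$.

**The opening is admissible.** A higher rank means a cost at least $h$ times as large. If (1) fails, the recipient has residual at least some $x>0$ and evaluates another bundle at no more than $mx/h<x/\alpha$. This is impossible.

By Lemma A.2, each agent $i$ therefore owns an opening chore of cost at least $\mu_{\tau_i}$. Every opening chore of $r(i)$ costs her at most $P$.

**Every later chore goes to an agent to whom it is offered.** Suppose this first fails in round $t$, with recipient $i$.

If $i$'s anchor has not yet arrived, put $t'=\min\{t,\tau_i\}$. She now owns two chores of cost at least $\mu_{t'}$, so her residual is at least $\mu_{t'}$. All chores of $r(i)$ arrived before round $t'$, because the filler for $r(i)$ is the last filler of $i$'s turn. Each costs $i$ at most $\lambda_{t'-1}$. By (2), fairness is violated.

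Otherwise, $i$ owns her anchor, and her residual is at least $\lambda_t$. If she is a watcher, compare her with her target. If not, compare her with one of $v_0,v_1$ other than herself. That agent owns none of the exceptions in Observation A.3, so the bundle costs at most $m\lambda_{t-1}$. Again fairness is violated.

**Choices are consistent.** Suppose a watcher accepts a guard at cost $\mu_r$, where $r$ is the round of the corresponding switch or deposit chore. Then her target must have received $c_r$. Otherwise, all the target's chores arrived before round $r$, and by Observation A.3 they cost the watcher at most $m\lambda_{r-1}<\mu_r/\alpha$ in total.

Let the run select option $b$ when $v_b$ receives the switch. Then $u_{1-b}$ accepts no guard of this choice. All guards of option $1-b$ go to $u$, so all its deposit chores go to $z$. Thus clerks receive deposit chores only from selected options.

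**The run is $\beta$-solvent.** Charge each bill to the cell of the clerk who receives its chore. Consider a named cell $(i,j)$ at the end of an audit with pivot $\tau$. Since $i$ owns her anchor, her residual is at least $\mu_\tau\cdot\text{charge}$.

All chores of $j$ arrived before round $\tau$. Apply Observation A.3 with $t=\tau$. The exceptions in $j$'s bundle represent selected deposits made in $(i,j)$ since its last reset. Hence
$$\mu_\tau\cdot\text{charge}\le\beta\bigl(\mu_\tau\cdot\text{balance}+m\lambda_{\tau-1}\bigr).$$
Dividing by $\mu_\tau$ and using (2) proves part (b).

### A.4 A Solvent Run Yields a TEF1 Allocation

Allocate the opening strictly, and give fillers and anchors to the agents to whom they are offered. When the run selects option $b$:

- give the switch to $v_b$;
- give the deposit chores of option $b$ to their clerks, and their guards to $u_b$;
- give the other deposit chores to $z$, and their guards to $u$.

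Give each bill chore to the clerk whose cell is charged.

Define an agent's *slack* as her least cost for another bundle minus her residual. We must show that it is never negative.

During the opening, an agent with at most one chore has residual zero. If her second-largest own cost is $x$, strictness implies that every other bundle costs her at least $hx\ge2mx$, while her residual is at most $mx$. Thus the opening is TEF1. It ends with all bundles nonempty and all slacks at least $m$.

Receiving a chore of cost $1$ reduces an agent's slack by at most $1$. It therefore suffices to show that her slack is at least $m$ whenever she receives any other later chore. There are three cases.

**An anchor.** Agent $i$'s residual is at most $mP\mu_{\tau_i}\le\lambda_{\tau_i}/2$. Every other bundle has just received a filler that costs her at least $\lambda_{\tau_i}$.

**A guard of cost $\mu_r$.** By Observation A.3, the watcher's own chores from before round $r$, apart from her anchor, cost at most $\lambda_{r-1}$ each. Her later chores are guards of cost $\mu_r$. Her residual is therefore at most $m\mu_r\le\lambda_r/2$. Her target owns $c_r$, which costs her $\lambda_r$. Every other bundle contains a shield that costs her $H$.

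**A bill chore.** Let the cell be $(i,j)$ and the pivot $\tau$. Observation A.3 with $t=\tau-1$ bounds $i$'s residual by
$$m\lambda_{\tau-2}+\mu_\tau\cdot\text{charge}.$$
Clerk $j$ owns the filler of round $\tau-1$ and all selected deposit chores of column $j$. By solvency, her bundle costs $i$ at least
$$\lambda_{\tau-1}+\mu_\tau\cdot\text{charge}.$$
Every other bundle contains a filler of cost at least $\lambda_\tau$. By (2), this is larger still, because the charge is at most $Z$. The slack is thus at least $\lambda_{\tau-1}-m\lambda_{\tau-2}\ge m$.

This proves part (a) and completes the proof of Theorem 3.1. ∎

## B Omitted Proofs from Sections 4 and 5

### B.1 From Programs to Inequalities

Take a program with $S,T\ge1$ in which no clause contains complementary literals, and an integer $K\ge1$. Put
$$w=\lceil S/K\rceil,\qquad D=2^{w+\lceil\log_2K\rceil}-1.$$
Pad the registers to $K$ blocks of $w$ bits. Append an instruction $T+1$ that clears all registers.

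We introduce *steps* $(t,k,b)$ for $t\in[T+1]$, $k\in[K]$ and $0\le b\le w$, ordered lexicographically. Each step has five integer variables:
$$x,x',f\in\{0,1\},\qquad a\in[0,2^w-1],\qquad s\in[0,D].$$
They represent an old bit, a new bit, a flag for a satisfied clause, the current block, and a running total. A superscript minus refers to the preceding step, with $s^-=0$ at the first step.

**Loading a block ($b=0$).** Require $s=s^-$. Require $f\le f^-$ if $k>1$, and $f\le0$ if $k=1$. If $t=1$, require $a\le0$. Otherwise, require the *link*
$$a_{t,k,0}\le a_{t-1,k,w}.$$

**Processing bit $b\ge1$ of block $k$.** Require
$$a=2a^--2^wx+x',\qquad s=s^-+2^{w-b}(x'-x).\tag{3}$$
If $t=T+1$, require $x'\le0$. Otherwise, require $x'=x$, unless instruction $t$ guesses this register.

If instruction $t$ is a check, also require $f\le f^-+\ell$. Here $\ell$ is $x$, $1-x$ or $0$, according to whether the register occurs in the clause positively, negatively or not at all. At the last step of a check, require $f\ge1$.

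Finally, require $s\le0$ at the very last step.

**Lemma B.1.** *The system has a solution if and only if the program is satisfiable.*

*Proof.* Because of the range of $a$, the first equation in (3) removes the leading bit $x$ of $a^-$ and appends $x'$. Over one block, the bits $x$ therefore spell $a_{t,k,0}$, and the bits $x'$ spell $a_{t,k,w}$. The total $s$ changes by $a_{t,k,w}-a_{t,k,0}$.

In a solution, $a_{1,k,0}=a_{T+1,k,w}=0$. So the final value of $s$ equals
$$\sum_{t=2}^{T+1}\sum_{k=1}^K\bigl(a_{t-1,k,w}-a_{t,k,0}\bigr).$$
This value is zero, and the links make every summand nonnegative. All links thus hold with equality, so the bits describe an execution. The flags show that every check succeeds.

Conversely, a successful execution gives a solution in which $s$ is the sum of the current block values. This sum lies between $0$ and $K(2^w-1)\le D$. ∎

Counting an equation twice, each step has at most eight inequalities. Each has at most four variables, of which at most two are of type $a$ or $s$. Except for links, it involves only its own step and the preceding one.

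If a variable $y\in[0,Y]$ has a negative coefficient, rewrite it using its complement $Y-y$. Every inequality then has the form
$$\sum_r\gamma_ry_r\ge\gamma_0,\tag{4}$$
where the coefficients on the left are positive integers and each *term* $y_r$ is a variable or a complement. Discard inequalities with $\gamma_0\le0$. The left side of (4) is always at most $8D$.

Both ledgers below go through the steps in order. In each step, they first choose its five variables and then audit its inequalities.

### B.2 The Lower Bound in Theorem 4.1

The bound is trivial for $n\le13$. Otherwise, let $\nu=n-6$ and
$$K=\nu(\nu-1)-16=n^2-13n+26.$$

Use one cell per inequality. All links of block $k$ share a cell, since each is audited before the next receives a deposit. The other inequalities use eight cells for odd-numbered steps and eight for even-numbered steps.

Every variable has a range of the form $[0,2^r-1]$, so we can choose it with one choice per binary digit. Each option deposits the digit's contribution to the left side of every inequality (4) containing that variable. The audit of (4) has a single bill, of price $\gamma_0$. Solvent runs then correspond exactly to solutions.

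Put $\varepsilon=1/(32D)$. Balances are at most $8D$, so a $(1+\varepsilon)$-solvent run has charge $\le\text{balance}+\frac34$ throughout. By integrality, it is solvent.

Apply Theorem 3.1 with $\alpha=2$. If the program is satisfiable, then $\alpha^*=1$. Otherwise, $\alpha^*>1+\varepsilon$. Computing the factor of a $(1+\varepsilon)$-approximate allocation therefore decides satisfiability.

For fixed $n$, the instance is constructed in time $(S+T)^{O(1)}$, and $1/\varepsilon=O(2^{S/K})$. A scheme with exponent $e$ thus decides satisfiability in time $2^{eS/K}(S+T)^{O(1)}$. Hence $e\ge\sigma K$. ∎

### B.3 A Reduction with an Arbitrary Gap

**Lemma B.2.** *Let $n\ge73$, $K=(n-7)(n-8)$ and $w=\lceil S/K\rceil$. Given a program and an integer $\alpha\ge1$, one can construct an $n$-agent instance with positive costs such that $\alpha^*=1$ if the program is satisfiable, and $\alpha^*>\alpha$ otherwise.*

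*The number of chores is $m=O(n^5Tw2^w)$ and does not depend on $\alpha$. The length is $L=O(m^4\log(\alpha m))$, and the construction takes time $(m+\log\alpha)^{O(1)}$. All implied constants are absolute.*

*Proof.* Let $\nu=n-6$ and $G=4\alpha(D+1)$.

**Cells.** Each term of each inequality gets a cell, and the cells of one inequality lie in one column. Column 1 has at least $66$ cells. It provides $32$ for the non-link inequalities of odd-numbered steps, $32$ for those of even-numbered steps, and two scratch cells.

Each other column serves $\nu-2$ blocks, giving $(\nu-1)(\nu-2)=K$ blocks in total. It has one cell per block for the earlier term of that block's current link. Its remaining cell holds the later term of a link, which is written and audited within one step.

**Choosing a variable.** For $y\in[0,Y]$, make choices $\xi_1,\dots,\xi_Y\in\{0,1\}$. Option $\xi_r=1$ deposits $G^{2r}$ in every cell for the term $y$. Option $\xi_r=0$ deposits $G^{2(Y-r+1)}$ in every cell for the term $Y-y$.

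For $r<Y$, options $\xi_r=1$ and $\xi_{r+1}=0$ also deposit $1$ in the scratch cell indexed by the parity of $r$. Right after choice $r+1$, audit that cell with a bill of price $1$. This audit is solvent if $\xi_r\ge\xi_{r+1}$, and otherwise it is not even $\alpha$-solvent.

Thus the choices form a string of ones followed by zeros. Let $y$ be the number of ones. A cell whose term has value $v$ then has balance
$$G^2+G^4+\dots+G^{2v}\le2G^{2v},$$
where the sum is empty for $v=0$.

**Auditing an inequality.** List the coordinatewise maximal vectors $(v_r)$ of term values that violate (4). Such a vector is determined by all but one of its coordinates, so there are at most $4(D+1)\le G$ of them. For each, issue a bill quoting price $G^{2v_r+1}$ for the cell of term $r$.

Suppose the chosen values $(y_r)$ satisfy (4). For every bill, some term has $y_r>v_r$, and we charge the bill to its cell. A charged cell receives at most $G$ bills, each of price at most $G^{2y_r-1}$. Its balance covers them.

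Suppose instead that $(y_r)$ violates (4). Then some bill has $y_r\le v_r$ for all $r$. Wherever it is charged, its price satisfies
$$G^{2v_r+1}>2\alpha G^{2v_r}+\tfrac12\ge\alpha\cdot\text{balance}+\tfrac12.$$

So a solution gives a solvent run, and an $\alpha$-solvent run gives a solution. Lemma B.1 and Theorem 3.1 yield the claimed gap.

**Size.** There are $O(TKw)$ steps, each with $O(D)=O(K2^w)$ operations and bills. This gives the bound on $m$. Since $D$ and $n^3$ are $O(m)$, we have $\log Z=O(m\log(\alpha m))$. Each of the $nm$ costs therefore has $O(m^2\log(\alpha m))$ bits. ∎

*Proof of Theorem 5.1(a).* A large enough $c$ covers $n<73$. For $n\ge73$, apply Lemma B.2 with $\alpha=2^{m^\kappa}$, so that $L=O(m^{\kappa+4})$. The approximation returns an $\alpha$-TEF1 allocation exactly when the program is satisfiable. Its guarantee is used only when $\alpha^*=1$.

Constructing the instance, running the algorithm and checking its output take time $O(m^{g+c})$, where $c$ depends only on $\kappa$. For fixed $n$, we have $m\le2^{S/K}(S+T)^{O(1)}$. Hence $g+c\ge\sigma K\ge\sigma(n^2-15n)$. ∎

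*Proof of Corollary 5.2.* Take a $k$-Clique instance on $N$ vertices, padded so that $N$ is a power of two. A program guesses $k$ vertices in $k\log_2N$ registers. For each pair of positions, it excludes every equal or nonadjacent pair of vertices by a clause.

Apply Lemma B.2 with $\alpha=2^{m^\kappa}$ and the least $n\ge73$ for which $K\ge k$. Then $2^w\le N$ and $n=O(\sqrt k)$. This is both a polynomial-time reduction and a parameterized reduction. ∎

### B.4 The Upper Bounds

In both proofs, a nondeterministic machine receives the instance and a threshold $\beta\ge1$, and guesses the recipients in order. Acceptance is monotone in $\beta$. Using Lemma 2.2 and binary search, we find the least accepted threshold in a given range, together with an accepted allocation.

*Proof of Theorem 5.1(b).* For all $i,j$, including $i=j$, the machine stores the index of a chore in $j$'s bundle that is costliest for $i$. Let $M_{ij}$ be its cost, or zero for an empty bundle. Before giving $c$ to $i$, it checks that
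$$\min\{M_{ii},d_i(c)\}\le\beta M_{ij}\qquad\text{for all }j\ne i.$$

The left side is the increase in $i$'s residual. There are at most $m$ such increases, and $M_{ij}$ never decreases. So an accepted allocation is $m\beta$-TEF1.

Conversely, at such a check $j$'s bundle costs $i$ at most $(m-1)M_{ij}$. An optimal allocation is therefore accepted whenever $\beta\ge(m-1)\alpha^*$. The least accepted positive integer $\beta$ is at most $m\alpha^*$, which gives ratio $m^2$.

The machine does not depend on $n$. It uses $n^2\lceil\log_2(m+1)\rceil$ main cells, $O(\log L)$ scratch cells and polynomial time. A satisfiability algorithm with exponent $\sigma+\delta$ gives the stated running time. ∎

*Proof of the upper bound in Theorem 4.1.* Put $\eta=\varepsilon/7$ and $q=\lceil\log_2(m/\eta)\rceil+3$. The machine stores the index of each agent's costliest own chore. It stores the $n$ residuals and the $n(n-1)$ costs of other bundles in floating point, with $q$-bit mantissas.

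Each update adds an input number $y$ to a stored number $x$. The machine finds the least $E\ge0$ with $x+y<2^{E+q}$ and stores
$$\bigl(\lfloor x/2^E\rfloor+\lfloor y/2^E\rfloor\bigr)2^E.$$
This loses at most a fraction $2^{2-q}$ of $x+y$. After at most $m$ updates, a true value $V$ is therefore represented by a number in $[V/(1+\eta),V]$.

After each round, the machine checks the $\beta$-TEF1 inequalities on the stored numbers. Updates are shifts and additions performed in place. Finding $E$ and comparing products take logarithmic scratch space.

An accepted allocation is $(1+\eta)\beta$-TEF1, and an optimal allocation is accepted whenever $\beta\ge(1+\eta)\alpha^*$. Searching over multiples of $2^{-q}$ finds an accepted $\beta\le(1+\eta)^2\alpha^*$. The resulting factor is at most $(1+\eta)^3\alpha^*\le(1+\varepsilon)\alpha^*$.

For fixed $n$, the programs have $n^2\log_2(1/\varepsilon)+O(\log(L+q))$ registers and length $(L+q)^{O(1)}$. For every $\delta>0$, the total time is therefore
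$$(1/\varepsilon)^{(\sigma+\delta)n^2}\bigl(L+\log(1/\varepsilon)\bigr)^{O(1)}.$$
Letting $\delta$ tend to zero gives $e(n)\le\sigma n^2$. ∎

## C Proof of Theorem 6.1

By appending chores, assume $m=n+s$. Put the first $n$ chores in separate bundles, without choosing owners. When $\ell\ge1$ chores remain, we maintain a set $X$ of agents with two properties:

- $|X|\ge s\,(\ell-1)!$;
- every chore placed after round $n$ joined a bundle that was, at that moment, cheapest for all members of $X$.

Initially $\ell=s$ and $X=[n]$. Let every member of $X$ point to one bundle that she finds cheapest.

Suppose at most $\ell-1$ bundles are pointed to, so that $\ell\ge2$. Add the next chore to the most popular one, and keep in $X$ only the agents who pointed to it. At least $s\,(\ell-2)!$ agents remain, so both properties are preserved.

Otherwise, choose $\ell$ members of $X$ who point to distinct bundles. This case occurs at the latest when $\ell=1$. Make these agents the owners of their bundles, and add one remaining chore to each. At most $s-\ell$ other bundles contain more than one chore. Since $|X|\ge s$, we can give them to distinct other members of $X$. Give the remaining bundles to the remaining agents.

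The first $n$ prefixes are EF1, because no bundle has two chores. In every later round, the recipient's bundle was cheapest in her own view just before the assignment. This includes the last $\ell$ rounds, since the other bundles only grow while she waits. Removing the new chore therefore eliminates her envy, and the allocation is TEF1. ∎
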